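# Any Planner Suffices: Near-Optimal Sample Complexity Bounds for Constrained MDPs with Black-Box Solvers and Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-optimal sample complexity bounds for constrained Markov decision processes (CMDPs) are known only for purpose-built algorithms. Vaswani, Yang and Szepesvári (2022) left open whether a black-box CMDP solver can attain them. We show that deploying the solver's output directly can require $S$ times too many samples, and that deploying it differently removes this factor.

Our main result is a transfer theorem for *arbitrary* planners. Let $H=1/(1-\gamma)$. Given $N$ samples per state-action pair and any map from models to policies, we construct a policy whose true value is within $\tilde O(\sqrt{H^3/N})$ of the planner's average empirical value, for any fixed reward. The policy makes polynomially many planner calls per decision and does not need to know what the planner optimizes.

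Consequently, any approximate CMDP solver attains the minimax rates with a generative model: $\tilde O(SAH^3/\varepsilon^2)$ under relaxed feasibility and $\tilde O(SAH^5/(\zeta^2\varepsilon^2))$ under strict feasibility, where $\zeta$ is the Slater constant. The number of constraints enters logarithmically, and finite-memory requirements such as chance constraints are covered. For offline data, the same rates hold with $SA$ replaced by a single-policy coverage coefficient. This removes a factor $H$ from the best previous offline bound, and we prove matching lower bounds.

## 1 Introduction

A reinforcement learning agent is often asked to maximize one return while keeping others, such as safety margins or energy reserves, above given thresholds. Constrained Markov decision processes (Altman, 1999) model this requirement. A known CMDP is a linear program, and many solvers are available. When the transitions are unknown, it is natural to estimate them and hand the estimate to whichever solver is at hand. *We ask whether an arbitrary solver can be used in this way at no statistical cost.*

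For unconstrained MDPs with a generative model, a sufficiently accurate planner for the empirical model attains the minimax rate $\tilde\Theta(SAH^3/\varepsilon^2)$ (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). For CMDPs with one constraint, Vaswani et al. (2022) obtained the same rate when violations of size $\varepsilon$ are allowed, and the rate $\tilde\Theta(SAH^5/(\zeta^2\varepsilon^2))$ when they are not. Their upper bounds require a particular primal-dual method with perturbed rewards, rounded multipliers and exact best responses. For a general solver they note a bound of order $S^2AH^3/\varepsilon^2$ (see also HasanzadeZonuzy et al., 2021), and they leave the removal of the extra factor $S$ open.

Later results also rely on specific algorithms. Buckley et al. (2025) extend the primal-dual method to $K$ constraints, paying factors $K$ and $K^3$ in the two settings. Liu et al. (2026) treat online access. Wang (2026) shows that one dataset supports planning for all convex combinations of $K$ rewards at a cost logarithmic in $K$. That result could serve inside a dual method, but it concerns optimal policies for scalar rewards and uniformly sampled data. For offline CMDPs with single-policy concentrability $C^*$, Chen et al. (2022) prove the lower bound $\Omega(\min\{SA,S+K\}C^*H^3/\varepsilon^2)$. Their upper bound, the best we know of, is larger by a factor $H$ even when the normalized Slater margin is constant.

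The optimal model-based analyses above use Bellman optimality to limit how the computed policy depends on the data. A general solver provides no such structure. We show that none is needed, and make the following contributions.

**A transfer theorem for arbitrary planners.** In Section 3 we give a policy that inserts each observed transition into a subsample of the data and calls the planner again. Theorem 1 shows that its true values match the planner's average empirical values at the minimax rate. It assumes no optimality, convexity or stability of the planner.

**Upper bounds under relaxed feasibility.** In Section 4 we deduce that any solver with tolerance $\varepsilon/4$ needs $\tilde O(SAH^3/\varepsilon^2)$ queries to a generative model. The output can be made stationary within this budget. With offline data, $\tilde O(\Gamma H^3/\varepsilon^2)$ transitions suffice, where $\Gamma\le\min\{SA,S+K\}C^*$ measures the coverage of an optimal policy.

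**Upper bounds under strict feasibility.** In Section 5 we obtain zero violation at an additional factor $H^2/\zeta^2$ in both data models.

**Lower bounds.** In Section 7 we show that the extra factor $S$ is unavoidable if the solver's output is deployed directly. We also show that both offline rates are optimal up to logarithmic factors.

**Overview of techniques.** We compare laws of trajectories. Each step contributes squared Hellinger distance $\tilde O(1/N)$, a trajectory has about $H$ steps, and values have range $H$. This gives $H\sqrt{H/N}$.

The algorithm combines two known ideas. Bagging (Breiman, 1996) stabilizes any procedure (Soloff et al., 2024). Solving a problem that already contains the test point underlies one-inclusion prediction (Haussler et al., 1994) and the online packing algorithm of Kesselheim et al. (2014). The new difficulty is sequential: each re-solved plan must be consistent with actions already taken, and errors must add up in squares. We handle this with an occupancy-weighted rejection step and an approximate flow on pairs (dataset, state-action pair). Our high-probability bounds condition on the failure event, following Marton (1986), and are related to information bounds on selection bias (Russo and Zou, 2016).

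## 2 Problem Formulation

The environment has $S$ states, $A$ actions, discount factor $\gamma\in[0,1)$ and an unknown kernel $P(\cdot\mid z)$, where $z=(s,a)$.

To cover objectives that depend on the history, we let the state carry a known finite memory $\mathcal Q$. An *augmented state* is $y=(s,q)\in\mathcal Y=\mathcal S\times\mathcal Q$. A *node* is $x=(y,a)\in\mathcal X=\mathcal Y\times\mathcal A$, and $z(x)=(s,a)$. When the environment moves to $s'$, the augmented state becomes $\mathrm{next}(x,s')$, a known function with first coordinate $s'$. The initial law $\rho$ on $\mathcal Y$ is known. An ordinary CMDP has $|\mathcal Q|=1$, and its nodes are state-action pairs.

Policies may be randomized and history-dependent. A *stationary* policy depends only on $y$. Define
$$d^\pi(x)=\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi(x_t=x),\qquad V_g^\pi=\langle d^\pi,g\rangle\quad\text{for } g:\mathcal X\to[0,1].$$
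The occupancy measures $d^\pi$ form a convex set, and each is attained by a stationary policy (Altman, 1999). Given known $r,c_1,\dots,c_K:\mathcal X\to[0,1]$ and $b_i\in[0,H]$, the CMDP is
$$\max_\pi V_r^\pi\quad\text{s.t.}\quad V_{c_i}^\pi\ge b_i\quad(i\le K).$$
We assume that it is feasible and let $\pi^*$ be optimal. The Slater constant is $\zeta=\max_\pi\min_i(V^\pi_{c_i}-b_i)$. For $\varepsilon\in(0,H]$ we consider two goals.

**Relaxed feasibility:**
$$V_r^{\hat\pi}\ge V_r^{\pi^*}-\varepsilon,\qquad V_{c_i}^{\hat\pi}\ge b_i-\varepsilon\quad(i\le K).\tag{1}$$

**Strict feasibility:**
$$V_r^{\hat\pi}\ge V_r^{\pi^*}-\varepsilon,\qquad V_{c_i}^{\hat\pi}\ge b_i\quad(i\le K).\tag{2}$$

The data consist of $N_z\ge0$ draws from $P(\cdot\mid z)$ for each of the $SA$ pairs, all independent. With a *generative model* we take $N_z=N$. An *offline dataset* consists of $N_{\rm tot}$ independent transitions whose pairs $z$ are drawn from an unknown law $\nu$, and we condition on the counts $N_z$. The coverage of a policy is
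$$\Gamma(\pi)=\sum_x\frac{(1-\gamma)d^\pi(x)}{\nu(z(x))},\qquad\text{with } 0/0=0.$$

Throughout, $C$ is an absolute constant that may change between occurrences, and $\tilde O$ hides polylogarithmic factors.

## 3 Methodology

Let $n_z=\lfloor N_z/6\rfloor$ and $\kappa_z=1/(n_z+1)\le 6/(N_z+1)$. We also regard $\kappa$ as a function of nodes. Keep $6n_z$ samples of the pair $z$, label them by a set $J_z$, and write $\xi_j$ for the next state recorded in sample $j$.

A *subsample* $M=(M_z)_z$ consists of exactly $n_z$ samples of each pair. It defines an empirical kernel $\hat P_M$, with a self-loop wherever $n_z=0$. A **planner** is any map from kernels to stationary policies. The map may depend on the counts and on the objective, but not on the sampled next states. We write $\pi_M$ for its output on $\hat P_M$.

In the *censored* version of a model, each visit to $z$ ends the trajectory with probability $\kappa_z$, after the reward is collected. Let $d_M^\pi$ be the occupancy measure of $\pi$ in the censored version of $\hat P_M$. Put
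$$d_M=d_M^{\pi_M},\qquad \bar d=\mathbb E_M\, d_M,$$
where $M$ is a uniform subsample of the data. Thus $\langle\bar d,g\rangle$ is the planner's average empirical value. Computing $d_M$ takes one planner call and one linear system.

> **Algorithm 1: the policy $\hat\pi$**
>
> **Input:** the data, a planner and $u\in(0,1]$. Set $B=\lceil eH|\mathcal X|/u\rceil$.
>
> 1. Independently for each $z$, draw $k_z$ uniformly from $\{2n_z,\dots,3n_z\}$, and draw a uniform $k_z$-subset $D_z\subseteq J_z$.
> 2. Observe $y_0$. Draw a uniform subsample $M\subseteq D$ and play $a_0\sim\pi_M(\cdot\mid y_0)$.
> 3. For $t=0,1,\dots$, with $x_t=(y_t,a_t)$ and $z=z(x_t)$:
>    - Observe $s_{t+1}$ and $y_{t+1}$. Add to $D_z$ a new sample $j$ with $\xi_j=s_{t+1}$.
>    - Up to $B$ times, draw a uniform subsample subject to $j\in M\subseteq D$, and accept it with probability $d_M(x_t)/H$.
>    - Play $a_{t+1}\sim\pi_M(\cdot\mid y_{t+1})$ for the first accepted $M$. If none is accepted, or if $n_z=0$, play a fixed default action.

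All three steps are part of the policy's internal randomization. Forcing $j\in M$ makes the planner treat the observed transition as one of its own samples. The rejection step favours plans that were likely to reach the node just visited. We write $\ell=\log B\ge1$.

**Theorem 1 (Transfer).** *For every planner, every $g:\mathcal X\to[0,1]$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$ over the data:*
$$\langle\bar d,\kappa\rangle\le u\quad\Longrightarrow\quad\big|V_g^{\hat\pi}-\langle\bar d,g\rangle\big|\le CH\ell\sqrt{u\log\frac2{u\delta}}.$$

With $N\ge 6H$ samples per pair, the premise always holds for $u=6H/N$. The error is then $\tilde O(\sqrt{H^3/N})$, and it depends on $S$, $A$ and $|\mathcal Q|$ only through $\ell$. We prove Theorem 1 in Section 6.

## 4 Upper Bounds under Relaxed Feasibility

A CMDP solver has *tolerance* $\eta$ if, on every feasible input, it returns a stationary policy that is at most $\eta$ below the optimal value and violates each constraint by at most $\eta$. On infeasible inputs it may return any stationary policy.

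Let $\Lambda=\log\frac{e(K+1)H|\mathcal X|}{u\delta}$. For a sufficiently small absolute constant $c_0$, choose $u$ so that
$$u\,\ell^2\Lambda\le c_0\,\varepsilon^2/H^2.\tag{3}$$
This is possible with $1/u=\tilde O(H^2/\varepsilon^2)$. The dependence on $K$ and $\delta$ is $\log((K+1)/\delta)$, up to iterated logarithms.

**Theorem 2 (Generative model).** *Let the planner be any solver with tolerance $\varepsilon/4$, applied to the CMDP with kernel $\hat P_M$ and thresholds $b_i-\varepsilon/4$. If $N\ge6H/u$, then $\hat\pi$ satisfies (1) with probability at least $1-\delta$. Hence $\tilde O(SAH^3/\varepsilon^2)$ samples suffice.*

For general counts we give the solver one more constraint, which keeps it away from poorly sampled pairs. It resembles the deviation control of Chen et al. (2022). The planner solves
$$\max_\pi\ \langle d_M^\pi,r\rangle\quad\text{s.t.}\quad\langle d_M^\pi,c_i\rangle\ge b_i-\varepsilon/4\ \ (i\le K),\qquad\langle d_M^\pi,\kappa\rangle\le u/4,\tag{4}$$
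with tolerance $u/4$ in the last constraint and $\varepsilon/4$ elsewhere. This is a CMDP once censoring is represented by an absorbing state.

**Theorem 3 (Offline data).** *Use the planner (4). Let $\pi$ be any feasible policy, fixed given the counts, with $\langle d^\pi,\kappa\rangle\le c_0u/\Lambda$. With probability at least $1-\delta$,*
$$V_r^{\hat\pi}\ge V_r^\pi-\varepsilon\qquad\text{and}\qquad V_{c_i}^{\hat\pi}\ge b_i-\varepsilon\quad(i\le K).$$
*In particular, $N_{\rm tot}=\tilde O(\Gamma(\pi^*)H^3/\varepsilon^2)$ offline transitions give (1) with probability at least $1-2\delta$. The algorithm needs neither $\nu$ nor $\Gamma(\pi^*)$.*

*Proof sketch.* The comparator does not depend on the sampled next states. It is therefore feasible, with nearly its true reward, in almost every subsampled CMDP (Lemma 9). The solver's empirical values are then good on average, and Theorem 1 transfers each of the $K+1$ values. Appendix A proves both theorems. ∎

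With a generative model, the planner calls can be moved to training time.

**Proposition 4 (Stationary output).** *Fix any policy $\pi$ and reward $g$, and let $\lambda=|\mathcal Y|\log(3TH)+\log(8/\delta)$ with $T\ge2\lambda$. Simulate $T$ trajectories of $\pi$, stopping each with probability $1-\gamma$ per step. Let $\tilde\pi(a\mid y)$ be the observed action frequencies, arbitrary at unvisited $y$. With probability at least $1-\delta$, at most $4TH$ queries are used and $|V_g^{\tilde\pi}-V_g^\pi|\le CH\sqrt{\lambda/T}$.*

The proof is in Appendix B. For an ordinary CMDP, apply it to $\hat\pi$ with a union bound over the $K+1$ rewards. This yields a stationary policy with the guarantee of Theorem 2, after rescaling $\varepsilon$ and $\delta$, for $\tilde O(SH^3/\varepsilon^2)$ further queries.

**Trajectory-level constraints.** Let $R_0,\dots,R_K\in[0,1]$ be functions of the first $T$ transitions that a finite memory can compute. Examples are the indicator that a bounded integer cost stays within a total budget, and acceptance by an automaton. Add a clock, freeze the memory at time $T$, and pay $R_i$ at every step from then on. With $H=T+1$, the resulting value is $H\gamma^T\,\mathbb ER_i$, and $\gamma^T\ge1/e$. Theorem 2 thus maximizes $\mathbb ER_0$ subject to lower bounds on the other $\mathbb ER_i$, to accuracy $\alpha$, from $\tilde O(SAT/\alpha^2)$ samples. The memory size enters only through logarithms. Lu and Yi (2026) prove a lower bound of the same form for a discounted chance constraint and deterministic policies.

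## 5 Upper Bounds under Strict Feasibility

Here we assume that $\zeta>0$ is known. Any positive lower bound on it may be used instead. Let $\pi_c$ satisfy $V_{c_i}^{\pi_c}\ge b_i+\zeta$ for all $i$.

**Theorem 5.** *Run the methods of Section 4 with accuracy $\varepsilon'=\varepsilon\zeta/(2H)$ and thresholds $b_i+\varepsilon'$. Then (2) holds with probability at least $1-2\delta$, given either*
$$\tilde O\Big(\frac{SAH^5}{\zeta^2\varepsilon^2}\Big)\ \text{queries}\qquad\text{or}\qquad\tilde O\Big(\frac{\max\{\Gamma(\pi^*),\Gamma(\pi_c)\}\,H^5}{\zeta^2\varepsilon^2}\Big)\ \text{offline transitions}.$$

*Proof.* Let $\theta=\varepsilon/(2H)$, and let $\pi$ have occupancy $(1-\theta)d^{\pi^*}+\theta d^{\pi_c}$. It meets the thresholds $b_i+\varepsilon'$ and has reward at least $V_r^{\pi^*}-\varepsilon/2$. Also $\Gamma(\pi)\le\max\{\Gamma(\pi^*),\Gamma(\pi_c)\}$. Theorems 2 and 3 lose at most $\varepsilon'$ in each value, and $\varepsilon'\le\varepsilon/2$ because $\zeta\le H$. ∎

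The generative bounds match the lower bounds of Azar et al. (2013) and Vaswani et al. (2022) up to logarithmic factors.

The assumptions of Chen et al. (2022) imply that $\Gamma(\pi^*)$ and $\Gamma(\pi_c)$ are at most $\min\{SA,S+K\}C^*$. In terms of $\varphi=\zeta/H$, their upper bound is $\tilde O(\min\{SA,S+K\}C^*H^4/(\varphi^2\varepsilon^2))$. Theorem 5 replaces $H^4$ by $H^3$, which for constant $\varphi$ is the order of their lower bound. Their method allows noisy rewards and returns a stationary policy. Our offline method uses known rewards and returns a history-dependent policy, so in Section 7 we prove lower bounds for that setting.

## 6 Bounding the Concentration Terms

Theorem 1 is trivial if $\ell^2u>1$, so we assume $\ell^2u\le1$ when proving it.

**Episodes.** After each action, toss two independent coins. The *stop* coin shows with probability $1-\gamma$ and the *censor* coin with probability $\kappa_z$. The episode ends if either shows, and it is *censored* if the censor coin shows. Its *payoff* $G$ is $g$ at the last node if the stop coin shows, and $0$ otherwise. If $d$ is the vector of expected visit counts, then
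$$\mathbb EG=\langle d,g\rangle/H,\qquad\Pr(\text{censored})=\langle d,\kappa\rangle.\tag{5}$$
Coupling with an episode that ignores the censor coin gives, for any policy and model,
$$0\le(\text{uncensored value})-H\,\mathbb EG\le H\Pr(\text{censored}).\tag{6}$$

For processes that maintain a set $D$, we use the censoring probability $\kappa(D,x)$, equal to $\kappa_z$ if $|D_z|\le3n_z$ and to $1$ otherwise, where $z=z(x)$. Inequality (6) still holds, and so does (5) when visits to pairs $(D,x)$ are counted. We compare two such episodes.

- The **real episode** runs Algorithm 1 in the true environment.
- The **replay episode** runs Algorithm 1 but draws each new sample $j$ uniformly from $J_z\setminus D_z$.

The replay is determined by the dataset and internal randomness, and we analyse it for every fixed dataset. The key fact is that forcing one sample into a subsample has little effect.

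**Lemma 6.** *Let $n\ge1$, $2n\le k<3n$ and $\ell\ge1$. Let $\phi$ map the $n$-subsets of $[6n]$ to $[0,1]$, with mean $\bar\phi$. For a $k$-set $D$ and $j\notin D$, put*
$$f(D)=\mathbb E[\phi(M)\mid M\subseteq D],\qquad f^j(D)=\mathbb E[\phi(M)\mid j\in M\subseteq D+j].$$
*For uniform $D$ and uniform $j\notin D$,*

*(a)* $\ \mathbb E_{D,j}\big(\sqrt{f^j(D)}-\sqrt{f(D)}\big)^2\le\dfrac{11\,\ell}{n}\,(\bar\phi+e^{-\ell})$,

*(b)* $\ \mathbb E_D\big|\mathbb E_jf^j(D)-f(D)\big|\le\dfrac{216\,\ell^2}{n}\,(\bar\phi+e^{-\ell})$.

We apply this with $\phi$ proportional to the occupancy of one node. The bounds scale with $\bar\phi$, so summing over nodes costs no factor $|\mathcal X|$. Part (a) controls fluctuations, which add up in squares along a trajectory. Part (b) controls a drift, which adds up linearly and must therefore be of order $1/n$.

**Lemma 7.** *For every dataset with $\langle\bar d,\kappa\rangle\le u$, the replay episode satisfies*
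$$\big|\mathbb EG-\langle\bar d,g\rangle/H\big|\le C\ell\sqrt u,\qquad\Pr(\text{censored})\le C\ell^2u.$$

Next we compare the replay with the real episode. An event on the data is *symmetric* if it is invariant under permutations within each $J_z$. The *transcript* of an episode records the initial multisets $\{\xi_j:j\in D_z\}$, the nodes and the coins. It does not record labels.

**Lemma 8.** *Let $\mathcal E$ be a symmetric event of probability at least $\delta$ on which $\langle\bar d,\kappa\rangle\le u$. If the data are drawn conditionally on $\mathcal E$, the laws of the real and replay transcripts are within total variation $C\ell\sqrt{u\log(2/(u\delta))}$.*

*Proof of Theorem 1.* Take any $\mathcal E$ as in Lemma 8, with $\delta/2$ in place of $\delta$. Average Lemma 7 over $\mathcal E$, pass to the real episode by Lemma 8, and remove the censoring by (6). This gives
$$\big|\mathbb E[V_g^{\hat\pi}-\langle\bar d,g\rangle\mid\mathcal E]\big|\le\Delta:=CH\ell\sqrt{u\log(2/(u\delta))}.$$
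The two events $\{\langle\bar d,\kappa\rangle\le u,\ \pm(V_g^{\hat\pi}-\langle\bar d,g\rangle)>\Delta\}$ are symmetric, and each would violate this inequality. Hence each has probability less than $\delta/2$. ∎

The same conditioning argument handles the comparator.

**Lemma 9.** *Fix a stationary policy $\pi$, a reward $g$ and the labels of a subsample $M$. Suppose $\langle d^\pi,\kappa\rangle\le v\le1$, and let $\lambda=\log(eH|\mathcal X|/(v\delta))$. With probability at least $1-3\delta$,*
$$|\langle d_M^\pi,g\rangle-V_g^\pi|\le CH\sqrt{v\lambda},\qquad\langle d_M^\pi,\kappa\rangle\le Cv\lambda.$$

Lemmas 6–9 are proved in Appendix C.

## 7 Lower Bounds

We first show that direct deployment fails, even with one constraint and an exact solver.

**Theorem 10.** *Let $\gamma\ge1/2$, $S\ge200$ and $\varepsilon\le H/25$. There is a CMDP with $S+1$ states, at most two actions per state and one constraint with the following property. Form the empirical CMDP from $N<SH^3/(384\varepsilon)^2$ samples per pair. With probability at least $1/2$, for every threshold $b'$ that makes it feasible, one of its exactly optimal stationary policies violates (1).*

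Adding perturbations in $[0,\omega]$ to the rewards leaves these policies $\omega H$-optimal. Perturbation therefore does not protect against solvers with tolerance $\omega H$ or more.

**Theorem 11.** *Let $\gamma\ge1/2$, $\Gamma\ge5$, $\varepsilon\le H/40$ and $0<\zeta\le H/12$. There are a law $\nu$ and two CMDPs with the same rewards, one constraint and Slater constant $\zeta$, in which every policy has $\Gamma(\pi)\le\Gamma$, such that the following holds. Achieving (2) with probability $3/4$ on both requires $\Omega(\Gamma H^5/(\zeta^2\varepsilon^2))$ offline transitions. For $\zeta=H/12$, achieving (1) requires $\Omega(\Gamma H^3/\varepsilon^2)$. Both bounds allow history-dependent output policies.*

The proofs are in Appendix D. The second adapts the gadget of Vaswani et al. (2022).

## 8 Discussion

A planner may overfit its empirical model arbitrarily, yet its average empirical performance can be realized in the true environment at the minimax rate. This settles the black-box question for CMDPs and gives optimal offline rates in terms of $\Gamma$. Since Theorem 1 does not refer to the planner's objective, it applies to any finite list of expected-value requirements that a planner meets on the empirical models.

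The main cost is computational. A decision may take $B$ planner calls, which is polynomial but large. Proposition 4 moves these calls to training time when a generative model is available. We do not know whether a stationary policy can attain Theorem 3 from offline data alone, and we have not optimized the logarithmic factors.

## References

- A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- M. Buckley, K. Papathanasiou and A. Spanopoulos. Primal-dual sample complexity bounds for constrained Markov decision processes with multiple constraints. arXiv:2503.06751, 2025.
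- F. Chen, J. Zhang and Z. Wen. A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147, 2022.
- Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.*, 2016.
- Y. Filmus, H. Hatami, N. Keller and N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.*, 2016.
- D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.
- A. HasanzadeZonuzy, D. Kalathil and S. Shakkottai. Model-based reinforcement learning for infinite-horizon discounted constrained Markov decision processes. IJCAI, 2021.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*, 1994.
- R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
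- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
- T. Kesselheim, K. Radke, A. Tönnis and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. STOC, 2014.
- G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. NeurIPS, 2020.
- C. Liu, Y. Li and L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.
- C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
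- J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
- S. Vaswani, L. F. Yang and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.
- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

---

# Supplementary Material

**Organization of the Appendix.** Appendix A proves Theorems 2 and 3, and Appendix B proves Proposition 4. Appendix C contains the concentration proofs, and Appendix D the lower bounds.

## A Proof of Theorems 2 and 3

For Theorem 2, take $\pi=\pi^*$ and $v=u$. Since $\kappa\le u/H$, every occupancy measure $d$, censored or not, has $\langle d,\kappa\rangle\le u$. For Theorem 3, take $v=c_0u/\Lambda$. In both cases we may assume that $\pi$ is stationary.

Call $M$ *good* if $|\langle d_M^\pi,g\rangle-V_g^\pi|\le\varepsilon/4$ for all $g\in\{r,c_1,\dots,c_K\}$. For Theorem 3, also require $\langle d_M^\pi,\kappa\rangle\le u/4$.

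Apply Lemma 9 to each reward with confidence parameter $u\delta/(12(K+1))$. In the first case $v\lambda\le5u\Lambda$, and in the second $v\lambda\le c_0(6+\log(1/c_0))u$. By (3), for small $c_0$ each fixed $M$ is good with probability at least $1-u\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$, all but a fraction $u/2$ of the subsamples are good.

For good $M$, the policy $\pi$ is feasible for the planner's problem and has objective value at least $V_r^\pi-\varepsilon/4$. In Theorem 2 this uses that uncensored values dominate censored ones. The solver loses a further $\varepsilon/4$. In Theorem 2, returning to censored values loses at most $Hu\le\varepsilon/8$ by (6). Therefore
$$\langle d_M,r\rangle\ge V_r^\pi-5\varepsilon/8,\qquad\langle d_M,c_i\rangle\ge b_i-5\varepsilon/8.$$
In Theorem 3 we also have $\langle d_M,\kappa\rangle\le u/2$ for good $M$, and $\langle d_M,\kappa\rangle\le1$ for every $M$ by (5).

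The subsamples that are not good cost at most $Hu/2\le\varepsilon/8$ in each average value. Hence, in both theorems,
$$\langle\bar d,\kappa\rangle\le u,\qquad\langle\bar d,r\rangle\ge V_r^\pi-3\varepsilon/4,\qquad\langle\bar d,c_i\rangle\ge b_i-3\varepsilon/4.$$
Apply Theorem 1 to each reward with confidence parameter $\delta/(2(K+1))$. By (3), each error is at most $\varepsilon/4$. This proves both guarantees.

For offline data, Chernoff's bound shows that with probability at least $1-\delta$, every $z$ has $N_z+1\ge N_{\rm tot}\nu(z)/(8\log(eSA/\delta))$. On this event,
$$\langle d^{\pi^*},\kappa\rangle\le48H\,\Gamma(\pi^*)\log(eSA/\delta)/N_{\rm tot}.$$
This is at most $c_0u/\Lambda$ for the stated $N_{\rm tot}$. ∎

## B Proof of Proposition 4

By Chernoff's bound, the trajectories have at most $4TH$ steps in total, except with probability $e^{-2T/3}\le\delta/2$. List all steps in order.

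Fix $V:\mathcal Y\to[0,1]$. Let $Z_t=g(x_t)$ if the trajectory stops at step $t$, and $Z_t=V(y_{t+1})$ otherwise. Given the past and $x_t$, let $Q(x_t)$ and $\sigma_t^2$ be the mean and variance of $Z_t$.

We use Freedman's inequality in the following form. For martingale differences $X_t$ bounded by $1$ and $\eta\in(0,1]$, with probability at least $1-e^{-s}$,
$$\sum_tX_t\le\eta\sum_t\mathbb E[X_t^2\mid\text{past}]+s/\eta.$$
Apply it to $\pm(Z_t-Q(x_t))$ with $\eta=\sqrt{\lambda/T}$. Apply it also to $\sigma_t^2+Q(x_t)^2-Z_t^2$, whose conditional variance is at most $4\sigma_t^2$, with parameter $1/8$.

Take a union bound over a grid of functions $V$ with spacing at most $1/(TH)$ and size at most $(3TH)^{|\mathcal Y|}$. Rounding $V$ to the grid changes each sum by $O(1)$. So, outside a further event of probability $\delta/4$, all $V$ satisfy
$$\Big|\sum_t(Z_t-Q(x_t))\Big|\le\eta\sum_t\sigma_t^2+\frac{C\lambda}\eta,\qquad\sum_t\sigma_t^2\le2\sum_t\big(Z_t^2-Q(x_t)^2\big)+C\lambda.$$

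Now let $HV$ be the true value function of $\tilde\pi$ for $g$, so that $V(y)=\sum_a\tilde\pi(a\mid y)Q(y,a)$. The definition of $\tilde\pi$ gives $\sum_tQ(x_t)=\sum_tV(y_t)$. With Jensen's inequality it also gives $\sum_tQ(x_t)^2\ge\sum_tV(y_t)^2$. Telescoping within each trajectory yields $\sum_t(Z_t^2-Q(x_t)^2)\le T$, and hence
$$\Big|\sum_{\text{trajectories}}\big(g(x_{\rm last})-V(y_{\rm first})\big)\Big|=\Big|\sum_t(Z_t-Q(x_t))\Big|\le C\sqrt{\lambda T}.$$
By Hoeffding's inequality and the same grid, except with probability $\delta/4$, the sum on the left is within $C\sqrt{\lambda T}$ of $T(V_g^\pi-V_g^{\tilde\pi})/H$. ∎

## C Concentration Proofs

### C.1 Helper lemmas

Write $h^2(\mathbb P,\mathbb Q)=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$. Then $h$ is a metric, and for every event $\mathcal F$,
$$\mathrm{TV}\le h,\qquad h^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\},\qquad\mathbb Q(\mathcal F)\le2\,\mathbb P(\mathcal F)+2h^2.\tag{7}$$

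The following chain rule is known (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma 12.** *Let $\mathbb P,\mathbb Q$ be laws of an almost surely finite discrete sequence. Let $h_\tau^2$ be the squared Hellinger distance between their conditional laws of the next symbol after the prefix $\tau$. Then $h^2(\mathbb P,\mathbb Q)\le10\,\mathbb E_{\mathbb P}\sum_\tau h_\tau^2$, where the sum runs over the prefixes of the sequence.*

*Proof.* By truncation and Fatou's lemma, we may assume bounded length. For a prefix $\tau$ with probabilities $p$ and $q$, let $e_\tau=(\sqrt p-\sqrt q)^2$. The sum of $e$ over its one-symbol extensions equals $e_\tau+\sqrt{pq}\,h_\tau^2$.

Cut the tree of prefixes the first time that $q>4p$. Before the cut, $\sqrt{pq}\le2p$. So the sum of $e$ over the leaves of the cut tree is at most $2\,\mathbb E_{\mathbb P}\sum_\tau h_\tau^2$. The completions of a cut prefix contribute at most $p+q\le5e_\tau$ to $h^2(\mathbb P,\mathbb Q)$. ∎

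**Lemma 13.** *Reweight a product law $\bigotimes_jP_j$ by a density bounded by $1/w$, and let $P_j'$ be the new marginals. Then $\sum_j\mathrm{KL}(P_j'\|P_j)\le\log(1/w)$.*

*Proof.* The joint divergence is at most $\log(1/w)$. It equals the sum on the left plus the divergence of the new law from $\bigotimes_jP_j'$. ∎

### C.2 Proof of Lemma 6

For a set $D'$ of size $k+1$, let $f_+(D')=\mathbb E[\phi(M)\mid M\subseteq D']$. With $\alpha=n/(k+1)\in[1/3,1/2]$,
$$f_+(D+j)=\alpha f^j(D)+(1-\alpha)f(D).\tag{8}$$

**Part (a).** Condition on $D'=D+j$, so that $j$ is uniform in $D'$. Let $\mu=f_+(D')$, which we may assume is positive. Reweight the uniform law of $M\subseteq D'$ by the density $\phi/\mu\le1/\mu$. Let $\alpha+v_j$ be the new probability that $j\in M$. Then
$$f^j(D)-f(D)=\frac{\mu\,v_j}{\alpha(1-\alpha)}.$$
By (8), $\max\{f^j(D),f(D)\}\ge\mu$. Since $\alpha(1-\alpha)\ge2/9$,
$$\big(\sqrt{f^j(D)}-\sqrt{f(D)}\big)^2\le\tfrac{81}4\,\mu\,v_j^2.$$

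We bound $\|v\|^2=\sum_jv_j^2$ by an entropy argument, in the spirit of Impagliazzo et al. (2014). Let $Y=\sum_jv_j(\mathbf 1\{j\in M\}-\alpha)$, and split it as $Y_++Y_-$ according to the sign of $v_j$. Under the uniform law the indicators are negatively associated (Joag-Dev and Proschan, 1983). Hence $\mathbb Ee^{4Y_\pm}$ is at most its value for independent indicators. The Cauchy–Schwarz inequality and Hoeffding's lemma give
$$\log\mathbb Ee^{2Y}\le\tfrac12\log\mathbb Ee^{4Y_+}+\tfrac12\log\mathbb Ee^{4Y_-}\le\|v\|^2.$$
Under the reweighted law, $Y$ has mean $\|v\|^2$. The Donsker–Varadhan inequality gives $2\|v\|^2\le\log(1/\mu)+\|v\|^2$, so $\|v\|^2\le\log(1/\mu)$.

The average over $j$ of the squared difference is therefore at most
$$\frac{81}{4(k+1)}\,\mu\log\frac1\mu\le\frac{11}n\,(\ell\mu+e^{-\ell}).$$
Averaging over $D'$ proves (a).

**Part (b).** Put $m=6n$, and take all norms and inner products with respect to uniform probability measures. Let $\mathsf A_l$ map functions of $l$-sets to functions of $(l+1)$-sets by averaging over subsets. Its adjoint averages over supersets.

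We use the standard spectral decomposition of the Johnson scheme (see, e.g., Filmus, 2016). For $l\le m/2$, the functions of $l$-sets split orthogonally as $\bigoplus_{i=0}^l\mathcal V_{l,i}$. For $l<m/2$, the operator $\mathsf A_l$ maps $\mathcal V_{l,i}$ into $\mathcal V_{l+1,i}$, and $\mathsf A_l^*\mathsf A_l$ acts on $\mathcal V_{l,i}$ as the scalar
$$\Big(1-\frac i{l+1}\Big)\Big(1-\frac i{m-l}\Big).$$

Since $f=\mathsf A_{k-1}\cdots\mathsf A_n\phi$, the components of $f$ vanish for $i>n$. For $i\le n$, Bernoulli's inequality gives
$$\|f_i\|_2^2\le\prod_{l=n}^{k-1}\Big(1-\frac i{l+1}\Big)\|\phi_i\|_2^2\le(n/k)^i\|\phi_i\|_2^2\le2^{-i}\|\phi_i\|_2^2.$$

Let $\mathsf L=n(\mathrm{Id}-\mathsf A_k^*\mathsf A_k)$. Its eigenvalue on $\mathcal V_{k,i}$ lies in $[0,i]$, because $\frac n{k+1}+\frac n{m-k}\le1$. By (8),
$$\mathbb E_jf^j-f=-\frac{\mathsf Lf}{\alpha n}.\tag{9}$$

We bound $\|\mathsf Lf\|_1$ using Markov's inequality for polynomials, a device used on the cube by Filmus et al. (2016). Let
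$$\psi(t)=\langle e^{-t\mathsf L}f,\ \mathrm{sign}(\mathsf Lf)\rangle,$$
so that $|\psi'(0)|=\|\mathsf Lf\|_1$. This entire function satisfies two bounds.

- For real $t\ge0$, $e^{-t\mathsf L}$ is a Markov operator that preserves the uniform measure. So $|\psi(t)|\le\|f\|_1=\bar\phi$.
- For complex $|t|\le1/3$, we have $|\psi(t)|^2\le\sum_ie^{2i/3}2^{-i}\|\phi_i\|_2^2\le1$, since $e^{2/3}<2$.

By Cauchy's estimate, the $i$th Taylor coefficient of $\psi$ has modulus at most $3^i$. So on $[0,1/9]$ the Taylor polynomial of degree $\lceil\ell\rceil$ is within $e^{-\ell}$ of $\psi$, and is bounded by $\bar\phi+e^{-\ell}$.

Markov's inequality states that a polynomial $q$ of degree $d$ on an interval of length $a$ satisfies $\max|q'|\le(2d^2/a)\max|q|$. Therefore
$$\|\mathsf Lf\|_1\le18\lceil\ell\rceil^2(\bar\phi+e^{-\ell})\le72\,\ell^2(\bar\phi+e^{-\ell}).$$
Together with (9) and $\alpha\ge1/3$, this proves (b). ∎

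### C.3 Proof of Lemma 7

**Step 1: an approximate flow.** Let $p(D)$ be the law of $D$ in step 1 of Algorithm 1. Define
$$I(D,x)=p(D)\,\mathbb E[d_M(x)\mid M\subseteq D].$$
A uniform subsample of $D\sim p$ is a uniform subsample of the data, so $\sum_DI(D,x)=\bar d(x)$. For $z=z(x)$ with $n_z\ge1$ and $j\in J_z\setminus D_z$, define
$$F(D,x,j)=\frac{p(D+j)}{|D_z|+1}\,\mathbb E[d_M(x)\mid j\in M\subseteq D+j],\qquad R(D,x,j)=\frac{I(D,x)}{6n_z-|D_z|},$$
and $O(D,x)=\sum_jF(D,x,j)$. Each quantity is zero when its factor $p$ is zero. If $n_z=0$, put $O=I$.

Here $I$ is the flow into $(D,x)$, $F$ is the outflow that the planner's occupancies require, and $R$ is the outflow that uniform replay would produce. We claim that
$$\|I-O\|_1+\sum_{D,x,j}\big(\sqrt F-\sqrt R\big)^2\le C\ell^2u,\tag{10}$$
where $\|\cdot\|_1$ now denotes the sum over $(D,x)$.

Fix $x$ with $n=n_z\ge1$, and fix $D_{z'}$ for all $z'\ne z$. Let $\phi(M_z)\in[0,1]$ be the average of $d_M(x)/H$ over the choices of $M_{z'}\subseteq D_{z'}$. Let $k=|D_z|$ and $\omega(k)=\kappa_z\mathbf 1\{2n\le k\le3n\}$. Up to the common factor $H\Pr((D_{z'})_{z'\ne z})$,
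$$F=\frac{\omega(k+1)\,f^j(D_z)}{\binom{6n}k(6n-k)},\qquad R=\frac{\omega(k)\,f(D_z)}{\binom{6n}k(6n-k)}.$$
For $2n\le k<3n$ the two weights agree, and Lemma 6 bounds both sums. For $k=2n-1$ only $F$ can be nonzero, and for $k=3n$ only $R$ can. Each of these two sizes contributes $\kappa_z\bar\phi$ to each sum.

After averaging over the other $D_{z'}$, the contribution of $x$ is at most $C\ell^2\kappa_z(\bar d(x)+He^{-\ell})$. Summing over $x$ proves (10), because $\langle\bar d,\kappa\rangle\le u$ and $H|\mathcal X|e^{-\ell}\le u$.

**Step 2: an ideal episode.** When $F(D,x,j)>0$, let $y'=\mathrm{next}(x,\xi_j)$ and define
$$\beta(a'\mid D,x,j)=\frac{\mathbb E[d_M(x)\,\pi_M(a'\mid y')\mid j\in M\subseteq D+j]}{\mathbb E[d_M(x)\mid j\in M\subseteq D+j]}.$$
This is the law of the action of Algorithm 1, given that some subsample is accepted.

The *ideal episode* starts like the replay and tosses the same coins. If it continues from $(D,x)$, it selects $j$ with probability $F(D,x,j)/\max\{I,O\}(D,x)$, where $0/0=0$. With the remaining probability it aborts with payoff zero. After selecting $j$, it adds $j$ to $D$, moves to $y'$ and plays $a'\sim\beta$. Let $\iota$ be its initial law on pairs $(D,x)$. Let $\mathsf T$ be its transition matrix, coins included, so that the rows of $\mathsf T$ sum to at most $\gamma$.

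Since $(1-\kappa_z)/n_z=\kappa_z$ for $n_z\ge1$, the flow equation of the censored empirical model is
$$d_M(y',a')=\pi_M(a'\mid y')\Big[\rho(y')+\gamma\sum_x\kappa_{z(x)}\,d_M(x)\sum_{j\in M_{z(x)}}\mathbf 1\{\mathrm{next}(x,\xi_j)=y'\}\Big].$$
Average it over $M\subseteq D'$ and multiply by $p(D')$. A given $j\in D'_z$ lies in $M$ with probability $n_z/|D'_z|$. So the term indexed by $(x,j)$ becomes
$$\gamma(1-\kappa_z)\,F(D'-j,x,j)\,\mathbf 1\{\mathrm{next}(x,\xi_j)=y'\}\,\beta(a'\mid D'-j,x,j).$$
Moreover, $\kappa(D,x)=\kappa_z$ whenever $F(D,x,j)>0$. The averaged equation therefore reads
$$I=\iota+\max\{I,O\}\,\mathsf T=\iota+I\,\mathsf T+(O-I)_+\mathsf T.$$

The expected visit counts of the ideal episode are $W=\iota\sum_{t\ge0}\mathsf T^t$. Hence $I-W=(O-I)_+\sum_{t\ge1}\mathsf T^t$, which gives
$$0\le W\le I,\qquad\|I-W\|_1\le H\|I-O\|_1.$$
By (5) and (10), the expected ideal payoff is within $C\ell^2u$ of $\langle\bar d,g\rangle/H$. Since $I$ vanishes when some $|D_z|>3n_z$, the ideal episode is censored with probability at most $\langle\bar d,\kappa\rangle\le u$.

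**Step 3: comparison with the replay.** Apply Lemma 12 with $\mathbb P$ the law of the ideal episode. The two episodes differ only in how they choose $j$ and the next action.

For the choice of $j$ at a pair $(D,x)$ with $I>0$, put $\theta=I/\max\{I,O\}$, so that $\theta O=\min\{I,O\}$. The one-step squared distance $h^2$ satisfies
$$I\,h^2=\sum_j\big(\sqrt{\theta F}-\sqrt R\big)^2+(I-\theta O)\le2\sum_j\big(\sqrt F-\sqrt R\big)^2+2|I-O|,$$
where we used $(1-\sqrt\theta)^2\le1-\theta$. Since $W\le I$, these steps contribute at most $C\ell^2u$ by (10).

For the action, let $q=\mathbb E[d_M(x)\mid j\in M\subseteq D+j]/H$ be the acceptance probability. The one-step squared distance is at most $2(1-q)^B$. In expectation, the ideal episode uses $(D,x,j)$ at most $F=Hq\,p(D+j)/(|D_z|+1)$ times. We have $q(1-q)^B\le1/B$ and $\sum_{D,j}p(D+j)/(|D_z|+1)=1$. So these steps contribute at most $2H|\mathcal X|/B\le2u$.

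The two episodes are thus at squared Hellinger distance at most $C\ell^2u$. The lemma follows from Step 2, (7) and $\ell^2u\le1$. ∎

### C.4 Proof of Lemma 8

Let $\mathbb Q$ and $\mathbb P$ be the laws of the replay and real transcripts, with the data conditioned on $\mathcal E$. Their initial laws agree. Given the transcript so far, the laws of the coins and of the next action also agree, because Algorithm 1 uses the values of samples and not their labels. Under $\mathbb P$, the next state has law $P(\cdot\mid z)$.

The data are exchangeable within each $J_z$, and $\mathcal E$ is symmetric. We may therefore generate $\mathbb Q$ by letting $D_z$ start as an initial segment of $J_z$ and reading the remaining samples in order.

For this sequential procedure without conditioning, let $w(\tau)=\Pr(\mathcal E\mid\tau)$ for a partial transcript $\tau$. Given $\tau$, the unread samples are independent with their original laws. Conditioning further on $\mathcal E$ reweights them by a density of at most $1/w(\tau)$, and leaves those in $J_z$ exchangeable.

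A transition is drawn at $z$ only if $n_z\ge1$ and $|D_z|\le3n_z$. In that case at least $3n_z\ge1/\kappa_z$ samples of $J_z$ are unread. By Lemma 13, the law of the next state under $\mathbb Q$ has divergence at most $\kappa_z\log(1/w(\tau))$ from $P(\cdot\mid z)$.

Let $\tau_t$ be the transcript up to the node $x_t$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathbb E_{\mathbb Q}\sum_t\kappa(D_t,x_t)\log\frac1{w(\tau_t)}=\mathbb E_{\mathbb Q}\Big[\mathbf 1\{\text{censored}\}\log\frac1{w(\tau_{\rm end})}\Big].$$
The equality holds because $\kappa(D_t,x_t)$ is the probability of censoring at step $t$, and the coins do not change $w$.

We have $\log(1/w)\le\log(1/(u\delta))+u\delta/w$ and $\mathbb E_{\mathbb Q}[1/w(\tau_{\rm end})]\le1/\Pr(\mathcal E)\le1/\delta$. Lemma 7 applies to every dataset in $\mathcal E$, so $\mathbb Q(\text{censored})\le C\ell^2u$. Hence
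$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\ell^2u\log\frac1{u\delta}+u,$$
and (7) completes the proof. ∎

### C.5 Proof of Lemma 9

Let $\mathcal E$ be any event on the samples in $M$ with probability at least $\delta$, and put $\tilde d=\mathbb E[d_M^\pi\mid\mathcal E]$. For nodes with $\tilde d(x)>0$ and $n_{z(x)}\ge1$, define
$$\tilde P(\cdot\mid x)=\mathbb E\big[d_M^\pi(x)\,\hat P_M(\cdot\mid z(x))\,\big|\,\mathcal E\big]\big/\tilde d(x).$$
At other nodes put $\tilde P=P$. Averaging the flow equation shows that $\tilde d$ is the occupancy measure of $\pi$ in the censored model with the node-dependent kernel $\tilde P$.

Reweight the law of the samples in proportion to $\mathbf 1_{\mathcal E}\,d_M^\pi(x)$. The density is at most $H/(\delta\tilde d(x))$, and $\tilde P(\cdot\mid x)$ is the average of the new marginals of the $n_z$ samples in $M_z$. By Lemma 13 and convexity,
$$\mathrm{KL}\big(\tilde P(\cdot\mid x)\,\|\,P(\cdot\mid z)\big)\le\lambda/n_z\le2\lambda\kappa_z\qquad\text{whenever } n_z\ge1\text{ and }\tilde d(x)\ge v/|\mathcal X|.$$

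Let $P'$ equal $\tilde P$ at nodes with $\tilde d(x)\ge v/|\mathcal X|$, and $P$ at all others. Under $\tilde P$, an episode visits the other nodes with probability at most $v$. So the episodes of $\pi$ under $\tilde P$ and $P'$ satisfy $h^2\le2v$. By Lemma 12, with the expectation taken under $P$, the episodes under $P$ and $P'$ satisfy $h^2\le20\lambda\langle d^\pi,\kappa\rangle\le20\lambda v$.

The episodes under $P$ and $\tilde P$ therefore satisfy $h^2\le44\lambda v$. By (5)–(7),
$$|\langle\tilde d,g\rangle-V_g^\pi|\le CH\sqrt{v\lambda},\qquad\langle\tilde d,\kappa\rangle\le Cv\lambda.$$
Consider the three events on which $d_M^\pi$ violates one of the corresponding one-sided bounds. If one had probability at least $\delta$, taking it as $\mathcal E$ would give a contradiction. ∎

## D Lower Bounds

### D.1 Proof of Theorem 10

**Hard instance.** The initial state has one action and zero rewards. It loops with probability $\gamma$, and otherwise moves to a uniform one of $S$ absorbing states. In each absorbing state, one action gives $(r,c)=(0,1)$ and the other gives $(1,0)$.

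Let $\theta_i$ be the probability of the first action in state $i$, and let $\bar\theta$ be the mean of the $\theta_i$. Then
$$V_c=G_0\bar\theta,\qquad V_r=G_0(1-\bar\theta),\qquad G_0=\frac{H\gamma}{1+\gamma}\ge\frac H3.$$
With $b=G_0/2$, goal (1) requires $|\bar\theta-1/2|\le3\varepsilon/H$.

**Empirical optimal policies.** Let $m$ be the number of sampled exits from the initial state. If $m=0$, all policies have the same empirical values, and $\theta=0$ violates (1). Otherwise, let $\hat p$ be the empirical law of the exits. The empirical optimal policies are those with $\langle\hat p,\theta\rangle=\beta$, for some $\beta\in[0,1]$ determined by $b'$.

If $\beta\notin[1/4,3/4]$, the constant policy $\theta\equiv\beta$ violates (1). Otherwise, let $U=\{i:\hat p_i>1/S\}$. Both policies $\theta^\pm=\beta\pm\frac14(\mathbf 1_U-\hat p(U))$ are empirically optimal. Their means differ by $\tau/2$, where $\tau=\mathrm{TV}(\hat p,\text{uniform})$. So one of them violates (1) whenever $\tau>12\varepsilon/H$.

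**The distance $\tau$.** If $1\le m\le S/2$, then $\tau\ge1/2>12\varepsilon/H$.

Condition on a value $m>S/2$. Each count has variance $\sigma^2\ge m/(2S)\ge1/4$ and fourth central moment at most $3\sigma^4+\sigma^2\le7\sigma^4$. By Hölder's inequality, its mean absolute deviation is at least $\sigma/\sqrt7$. Hence $\mathbb E\tau\ge\frac18\sqrt{S/m}$. By McDiarmid's inequality, $\tau\ge\frac1{16}\sqrt{S/m}$ except with probability $e^{-S/128}\le1/4$.

By Markov's inequality, $m\le4N/H$ except with probability $1/4$. Outside these two exceptional events, $m>S/2$ implies $\tau\ge\frac1{32}\sqrt{SH/N}>12\varepsilon/H$. ∎

### D.2 Proof of Theorem 11

**Hard instance.** Let $G(p)=\gamma/(1-\gamma p)$ and $G_0=G(\gamma)\ge H/3$. Then $G_0+2\zeta\le\gamma H=G(1)$. The initial state has zero rewards and two actions.

- The first leads to a state $\tilde s$ with $r=c=1$. This state loops with probability $p$, and otherwise moves to an absorbing state with zero rewards.
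- The second leads to an absorbing state with $r=0$ and $c=(G_0+2\zeta)/(\gamma H)$.

All other states have one action. Set $b=G_0+\zeta$. Let $\nu$ put mass $1/\Gamma$ on $\tilde s$ and split the rest equally among the other four pairs. Every pair then has mass at least $1/\Gamma$, so $\Gamma(\pi)\le\Gamma$ for all $\pi$.

Any policy, history-dependent or not, is described by its probability $\theta$ of taking the first action:
$$V_r=\theta G(p),\qquad V_c=\theta G(p)+(1-\theta)(G_0+2\zeta).$$

**Hypotheses.** Let $\Delta=40\varepsilon\zeta/H\le\zeta$. Take $p_0=\gamma$, and define $p_1<1$ by $G(p_1)=G_0+\Delta$. Both instances have Slater constant $\zeta$.

Under $p_1$, the optimal $\theta$ is $\zeta/(2\zeta-\Delta)\ge1/2+10\varepsilon/H$. So both (1) and (2) require $\theta\ge1/2+7\varepsilon/H$. Under $p_0$, goal (2) requires $\theta\le1/2$. If $\zeta=H/12$, goal (1) requires $\theta\le1/2+6\varepsilon/H$. In each case a successful output identifies the instance.

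**Counting samples.** The two laws of the dataset must therefore be at total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$. On the other hand, $p_1-p_0=\Delta/(G_0G(p_1))\le9\Delta/H^2$, so the divergence is at most
$$\frac{N_{\rm tot}}\Gamma\cdot\frac{(p_1-p_0)^2}{\gamma(1-\gamma)}\le\frac{162\,N_{\rm tot}\Delta^2}{\Gamma H^3}.$$
Hence $N_{\rm tot}\ge\Gamma H^3/(324\Delta^2)=\Omega(\Gamma H^5/(\zeta^2\varepsilon^2))$. For $\zeta=H/12$, this is $\Omega(\Gamma H^3/\varepsilon^2)$. ∎
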